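# The Critical Step Size for Asynchronous Policy Iteration with Randomly Ordered Backups

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies an actor-critic system in which the critic backs up randomly chosen states with a constant step size $\alpha$, while the actor improves the policy on a schedule of its own. We determine, up to an absolute constant, how large $\alpha$ may be if the two modules are to need no coordination. For uniformly chosen states, action set $A$, and discount factor $\gamma$ near 1, the critical value is of order $(1-\gamma)^2/\ln|A|$. It does not depend on the number $n$ of states. Below this value, every actor that examines each state-action pair once per $O(n)$ backups reaches and keeps an optimal policy within $O(n\log n)$ expected backups, from any initial condition. Above it, there are tasks in which a greedy actor on a fixed periodic timetable remains suboptimal for $e^{\Omega(n)}$ backups, even though the critic starts with the exact optimal values. The positive result proves, for underrelaxed backups, a conjecture of Williams and Baird about randomly ordered operators. It also extends to sample backups, nonuniform state selection, and actors that take small steps among randomized policies.

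## 1 Introduction

### 1.1 Overview

Williams and Baird (1993) asked when an actor and a critic, each updated one state at a time, can be trusted to find an optimal policy. They showed that some update orders cycle forever and that random orders converge with probability 1. Their proof of the second fact waits for one very unlikely string of operators, and they conjectured that the true convergence time is far shorter than this suggests. They also proposed studying the underrelaxed backup

$$v(x)\leftarrow(1-\alpha)v(x)+\alpha\,(r+\gamma v(y)),$$

together with actors that change a randomized policy gradually.

We show that the parameter $\alpha$ decides whether the critic can be run without regard to the actor. Suppose that the critic picks states uniformly and independently and performs full backups. There are absolute constants $C_0$ and $\gamma_0<1$ for which the following statements hold.

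1. If $\alpha\le(1-\gamma)^2/(400\ln|A|)$, then every actor that examines each state-action pair once per $O(n)$ backups becomes permanently optimal after $O(n\log n)$ expected backups. The actor may choose its moves adversarially, knowing the entire past.
2. If $\gamma\ge\gamma_0$ and $\alpha\ge C_0(1-\gamma)^2/\ln|A|$, then some such actor needs $e^{\Omega(n)}$ backups. This actor makes only greedy improvements, at times chosen in advance.

In these statements $\gamma$, $|A|$, $\alpha$, and the smallest action gap are held fixed. The full bounds are in Theorems 4.2.1 and 5.1.1.

### 1.2 Relation to Earlier Work

Known guarantees for asynchronous policy iteration mostly take one of three forms. Some require an initial condition from which values can only rise (Williams & Baird, 1993; Tian, Young, & Sutton, 2022). Some require a small discount factor (Williams & Baird, 1993). Others add a safeguard to the backup (Singh & Gullapalli, 1993; Bertsekas & Yu, 2010, 2012). There are also finite-sample analyses of particular single-loop actor-critic rules, such as that of Hamza and Chen (2026). Our concern is with a condition on the critic that is sufficient, and also necessary, for all actors at once.

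The positive result starts from a known idea, which is to bound only the negative part of the Bellman residual. Tsitsiklis (2002) used this idea for optimistic policy iteration with vanishing step sizes. The closest earlier statement is a residual inequality of Chen, Li, Sun, and Wei (2026), which is essentially the averaged, deterministic form of our Lemma 3.3.1. Averaging does not suffice here, because the policy is correlated with the fluctuations caused by the random order. That correlation is the source of the threshold.

Recent counterexamples for Monte Carlo variants of policy iteration use nonuniform update frequencies (Chen, 2026; Oliviers & Vinnicombe, 2026). In our counterexample the frequencies are uniform, and the failure is caused by fluctuations alone. Its ingredients have precedents: the bias of a maximum (Thrun & Schwartz, 1993), chains of states with a tempting self-loop (Scherrer & Lesner, 2012), and martingale approximation of large Markov chains (Darling & Norris, 2008).

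### 1.3 Organization of the Paper

Sections 2 and 3 give the notation and define the critic and the actor. Section 4 treats step sizes below the threshold, and Section 5 treats those above it. Section 6 discusses the scope of the results.

## 2 Mathematical Preliminaries

### 2.1 Markov Decision Task

The state set $X$ has $n$ elements, the action set $A$ is finite with $|A|\ge2$, and $\gamma\in(0,1)$. We write

$$b=1-\gamma,\qquad H=1/b.$$

Action $a$ has transition matrix $P_a$ and expected reward $R(x,a)$. Rewards lie in $[0,1]$ and initial values lie in $[0,H]$. For bounded rewards this can always be arranged by an affine change of units. All value functions arising below then stay in $[0,H]$.

Policies are stationary and may be randomized. Policy $\pi$ has transition matrix $P_\pi$ and return $v^\pi$. The optimal return is $v^*$, and $P_*$ is the matrix of a fixed deterministic optimal policy.

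### 2.2 One-Step Lookahead Values

Define
$$L^v(x,a)=R(x,a)+\gamma(P_av)(x),$$
and let $L^v(x,\pi)$ be the average of these numbers under $\pi$ at $x$. We use the standard identity

$$v-v^\pi=\sum_{j\ge0}\gamma^jP_\pi^j\big(v-L^v(\cdot,\pi)\big).\tag{1}$$

For a random variable $Y$ we write $\|Y\|_p=(E|Y|^p)^{1/p}$.

## 3 Incremental Formulation

The system proceeds in steps. In step $t$ the critic performs one backup, and then the actor makes any number of moves, possibly none. The resulting policy-value pair is $(\pi_t,v_t)$.

### 3.1 The Critic

The critic draws a state $x$ from a fixed positive distribution $d$, independently of the past, and applies the operator

$$B^\alpha_x:\qquad v(x)\leftarrow v(x)+\alpha\big(L^v(x,\pi)+\xi-v(x)\big),\qquad 0<\alpha\le1.$$

In a *full backup*, $\xi=0$. In a *sample backup*, $L^v(x,\pi)+\xi$ is the target $r+\gamma v(y)$ obtained from a fresh transition under $\pi$. In either case $\xi$ has mean zero given the past and $x$. We let $\sigma$ be a bound on $|\xi|$, so $\sigma=0$ for full backups and $\sigma=H$ is always valid. Put

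$$\chi=d_{\max}/d_{\min},\qquad\rho=\alpha d_{\min}.$$

### 3.2 The Actor

The *gain* at $x$ in step $s$ is $L^{v_s}(x,\pi_s)-L^{v_s}(x,\pi_{s-1})$. An *actor* is any rule, possibly randomized and dependent on the past, all of whose gains are nonnegative.

The basic examples are the operators of Williams and Baird. The operator $I_{x,a}$ sets the policy at $x$ to $a$ if $L^v(x,a)\ge L^v(x,\pi)$. The operator $I_x$ selects a greedy action at $x$, and is a composition of the $I_{x,a}$.

An actor must not neglect any action forever. We say that it has *lag* $\tau$ if, for all $t$, $x$, and $a$, the following event has probability at least $1/2$ given the history through step $t$:

$$\text{total gain at $x$ in steps }t+1,\dots,t+\tau\ \ge\ \min_{t<s\le t+\tau}\big[L^{v_s}(x,a)-L^{v_s}(x,\pi_s)\big].\tag{2}$$

Event (2) occurs if $I_{x,a}$ or $I_x$ is applied during these steps, since the right side is then at most zero. It also covers gradual actors. If an operator moves the policy a fraction $\kappa$ of the way toward $a$ whenever $a$ looks better, then $\lceil1/\kappa\rceil$ applications of it imply (2). An actor with lag $\tau$ also has every larger lag.

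### 3.3 Excess

Define the *excess* at $x$ by
$$u(x)=\big(v(x)-L^v(x,\pi)\big)_+.$$
A full backup lowers $v(x)$ exactly when $u(x)>0$.

**Lemma 3.3.1 (Excess Lemma)** *A move of the actor increases no excess. After a backup at $x$, the new excess at any state $y$ satisfies*
$$u'(y)\le\Big(u(y)+\alpha\big(\gamma P_\pi(y,x)-\mathbf 1_{y=x}\big)\big(u(x)-\xi\big)\Big)_+.$$

*Proof.* The first claim holds because gains are nonnegative. For the second, let $g=v-L^v(\cdot,\pi)$. The backup changes $v(x)$ by $-\alpha(g(x)-\xi)$, so
$$g'(y)=g(y)+\alpha\big(\gamma P_\pi(y,x)-\mathbf 1_{y=x}\big)\big(g(x)-\xi\big).$$
Since $\alpha\le1$, the right side is nondecreasing in every coordinate of $g$. Now use $g\le u$. □

## 4 Results for Small Step Sizes

Throughout this section we assume

$$\alpha\chi\le\frac{(1-\gamma)^2}{400\ln|A|},\tag{3}$$

and we set $p=4H\ln|A|$, which exceeds 2.

### 4.1 A Moment Bound for the Excess

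The actor may steer toward successors whose excess happens to be large. The next lemma shows that in $L^p$ this costs at most half of the contraction supplied by discounting.

**Lemma 4.1.1 (Selection Lemma)** *Let $f$ be a random nonnegative function on $X$ and $\pi$ a random policy, with any joint distribution. Then, for every $y$,*
$$\|(P_\pi f)(y)\|_p\le e^{b/4}\max_x\|f(x)\|_p.$$
*Moreover, $\gamma e^{b/4}\le1-b/2$.*

*Proof.* By convexity, $(P_\pi f)(y)^p\le\sum_a(P_af^p)(y)$. Take expectations and note that $|A|^{1/p}=e^{b/4}$. Finally, $\gamma e^{b/4}\le e^{-3b/4}\le1-b/2$ for $0\le b\le1$. □

**Lemma 4.1.2 (Excess Contraction)** *Let $\tilde u_t(x)=d_xu_t(x)/d_{\min}$. Then, for all $x$ and $t$,*
$$\|\tilde u_t(x)\|_p\le\mu_t:=\max\{\chi He^{-\rho bt/4},\ \mu_*\},\qquad\text{where }\ \mu_*=16\chi\sigma H\sqrt{\alpha\chi\ln|A|}.$$

*Proof.* The bound holds at $t=0$. Suppose it holds at $t$, drop the time index, and write $\epsilon=\alpha\chi$. By (3), $\epsilon\le b/(100p)$.

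Fix $y$. If the next backup is at $x$, the Excess Lemma gives $\tilde u'(y)\le(\tilde u(y)+D)_+$, where
$$D=\alpha\frac{d_y}{d_x}\big(\gamma P_\pi(y,x)-\mathbf 1_{y=x}\big)\Big(\tilde u(x)-\frac{d_x}{d_{\min}}\xi\Big).$$
Let $V=\tilde u(y)+(P_\pi\tilde u)(y)+2\chi\sigma$. Conditionally on the past,
$$ED=\alpha d_y\big(\gamma(P_\pi\tilde u)(y)-\tilde u(y)\big),\qquad|D|\le\epsilon V,\qquad E|D|\le\alpha d_yV,$$
and hence $ED^2\le\alpha d_y\epsilon V^2$. Taylor's theorem gives
$$\tilde u'(y)^p\le\tilde u(y)^p+p\,\tilde u(y)^{p-1}D+\tfrac12p^2\big(\tilde u(y)+\epsilon V\big)^{p-2}D^2.$$
Taking expectations and using Hölder's inequality and the Selection Lemma,
$$E\tilde u'(y)^p\le(1-\alpha d_yp)E\tilde u(y)^p+\alpha d_yp\Big[(1-\tfrac b2)\mu^p+\tfrac p2\,\epsilon\|V\|_p^2\big(\mu+\epsilon\|V\|_p\big)^{p-2}\Big].\tag{4}$$

The Selection Lemma also gives $\|V\|_p^2\le11\mu^2+8\chi^2\sigma^2$. We have $11\epsilon\le b/(8p)$ and $8\epsilon\chi^2\sigma^2=b\mu_*^2/(8p)$. Therefore
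$$\epsilon\|V\|_p^2\le\frac{b\mu^2}{4p},\qquad\epsilon\|V\|_p\le\frac{\mu}{2p}.$$
It follows that the last term inside the brackets of (4) is at most $(b/8)e^{1/2}\mu^p\le(b/4)\mu^p$. Since $\alpha d_yp\le1$,
$$E\tilde u'(y)^p\le(1-\alpha d_ypb/4)\mu^p\le e^{-\rho pb/4}\mu^p.$$
This completes the induction. □

### 4.2 Convergence to Optimality

**Theorem 4.2.1 (Fast Convergence)** *Assume (3), and let the actor have lag $\tau\ge1/\rho$. There is an absolute constant $C$ such that, for every initial pair, state $x$, and step $t$, both $E[v^*(x)-v^{\pi_t}(x)]$ and $E|v^*(x)-v_t(x)|$ are at most*
$$C\chi\rho\tau H^2\Big(e^{-t/(32H\tau)}+\sigma\sqrt{\alpha\chi\ln|A|}\Big).$$

*Proof.* Define
$$e_s=v^*-v_s,\qquad f_s=v^*-L^{v_s}(\cdot,\pi_s),\qquad M_s=\max_x\max\{0,\,Ee_s(x),\,Ef_s(x)\}.$$
We show that $M$ contracts, up to a small error, over any $2\tau$ consecutive steps $t+1,\dots,t+2\tau$.

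Fix $x$. Let $Z_1\ge0$ be the largest net increase in $f(x)$ caused by the backups in any subinterval of these steps. Define $Z_2$ in the same way for $(P_*e)(x)$. A backup at $x'$ increases $f(x)$ by at most
$$\alpha\gamma P_\pi(x,x')u(x')-\alpha\gamma P_\pi(x,x')\xi.$$
The first term is nonnegative, and its expectation is at most $\rho E(P_\pi\tilde u)(x)\le2\rho\mu_t$. The second terms are martingale differences with second moment at most $\alpha\chi\rho\sigma^2$. By Doob's inequality and $\rho\tau\ge1$,
$$EZ_1\le4\rho\tau\mu_t+4\sigma\sqrt{2\alpha\chi\rho\tau}\le5\rho\tau\mu_t.$$
The same argument applies to $Z_2$. Put $z=10\rho\tau\mu_t$, so that $E(Z_1+Z_2)\le z$.

Moves of the actor can only lower $f$, so
$$f_s(x)\le f_t(x)+Z_1\qquad(t\le s\le t+2\tau).\tag{5}$$
Now suppose that (2) occurs for the optimal action at $x$. Then the total gain $G$ in (2) is at least $f_S(x)-\gamma(P_*e_S)(x)$ for some $S\in(t,t+\tau]$. For $t+\tau\le s\le t+2\tau$ we have both
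$$f_s(x)\le f_t(x)+Z_1-G\qquad\text{and}\qquad f_s(x)\le f_S(x)+Z_1.$$
Averaging these gives
$$f_s(x)\le\tfrac12\big(f_t(x)+\gamma(P_*e_t)(x)\big)+Z_1+Z_2.$$
Event (2) has conditional probability at least $1/2$, and (5) always holds. Hence, for these $s$,
$$Ef_s(x)\le Ef_t(x)-\tfrac14E\big(f_t(x)-\gamma(P_*e_t)(x)\big)_++z\le(1-b/4)M_t+z.\tag{6}$$

The critic satisfies $Ee_{s+1}(x)=(1-\alpha d_x)Ee_s(x)+\alpha d_xEf_s(x)$, and $(1-\alpha d_x)^\tau\le1/2$. Using (5) for the first $\tau$ steps and (6) for the rest, we obtain
$$M_{t+2\tau}\le(1-b/8)M_t+10\rho\tau\mu_t.$$
Apply this to the last $\lfloor t/(4\tau)\rfloor$ blocks of $2\tau$ steps before step $t$, starting from $M\le H$. The result is
$$M_t\le2He^{-t/(32H\tau)}+80H\rho\tau\,\mu_{t/2}.$$

Finally, (1) and repeated use of the Selection Lemma give
$$E\big(v_t(x)-v^{\pi_t}(x)\big)_+\le\sum_{j\ge0}(1-b/2)^j\mu_t=2H\mu_t.$$
Both $v^*-v^{\pi_t}$ and $|e_t|$ are at most $e_t+2(v_t-v^{\pi_t})_+$. Substituting the definition of $\mu$ and using $\rho\ge1/\tau$ finishes the proof. □

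When $d$ is uniform and $\tau$ is of order $n/\alpha$, the factor $\chi\rho\tau$ is a constant. The number of states then enters only through the number $t/n$ of backups per state.

### 4.3 Results for Full Backups

Let $\Delta$ be the smallest nonzero value of $v^*(x)-L^{v^*}(x,a)$. If there is none, every policy is optimal.

**Corollary 4.3.1** *Suppose in addition that backups are full and that the actor applies operators $I_{x,a}$ or $I_x$ to deterministic policies. Then the expected number of backups after which all policies are optimal is $O(H\tau\ln(\tau/\Delta))$.*

*Proof.* Call step $t$ bad if $\pi_t$ is suboptimal or $\max_x|v_t(x)-v^*(x)|\ge\Delta/2$. A suboptimal deterministic policy loses at least $\Delta$ at some state. Our assumptions imply $n,\chi,H^2\le\tau$, so Markov's inequality and a union bound show that step $t$ is bad with probability $O(\tau^4\Delta^{-1}e^{-t/(32H\tau)})$. Summing these tails and using $\Delta\le H$ gives the stated bound for the last bad step. When all values are within $\Delta/2$ of $v^*$, no operator replaces an optimal action by a suboptimal one, so the policies occurring within later steps are optimal too. □

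**Corollary 4.3.2 (Random Sequences)** *Let operators be drawn independently from $\{B_x^\alpha\}\cup\{I_{x,a}\}$ according to a fixed distribution giving each probability at least $p_{\min}$. Assume full backups, deterministic policies, and (3). Then Corollary 4.3.1 holds with $\tau=\lceil1/(\alpha p_{\min})\rceil$. For the uniform distribution it holds with $\tau=\lceil n/\alpha\rceil$.*

*Proof.* In both cases $\tau\ge1/\rho$. The probability that $\tau$ backups precede the next $I_{x,a}$ is at most $(1-p_{\min})^\tau$, and equals $(n/(n+1))^\tau$ in the uniform case. Each is at most $1/2$ for the stated $\tau$. □

With the uniform distribution and the largest step size allowed by (3), about $nH^3$ backups therefore suffice, up to logarithmic factors.

## 5 Results for Larger Step Sizes

### 5.1 Statement of the Counterexample

**Theorem 5.1.1 (Slow Convergence)** *There are absolute constants $C_0$ and $\gamma_0<1$ with the following property. Suppose that $\gamma_0\le\gamma<1$, $|A|\ge2$, and*
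$$C_0\frac{(1-\gamma)^2}{\ln|A|}\le\alpha\le1.$$
*Then there is $c=c(\gamma,|A|,\alpha)>0$ and, for infinitely many $n$, a task with $n$ states, an initial policy, and an actor with lag at most $n/c$, such that:*

*i. The actor uses only the operators $I_x$. Its schedule is independent of the values, the policies, and the states drawn by the critic.*

*ii. The optimal return is $H$ at every state.*

*iii. Under uniformly drawn full backups starting from $v_0=v^*$, with probability at least $1-e^{-cn}$, every $\pi_t$ with $t\le e^{cn}$ has return 0 at some state.*

The mechanism is as follows. A state caught in an unrewarded self-loop has a steadily falling value, and the states leading to it follow with a delay. A follower that is delayed enough will prefer its own self-loop. The average delay falls short of this by a relative amount of order $1-\gamma$. However, the delays fluctuate, and a greedy choice among $k$ followers picks the most delayed one, whose extra delay is of order $\sqrt{\alpha\ln k}$. When this is large compared with $1-\gamma$, the error can be handed around a ring for an exponentially long time.

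### 5.2 Fluctuations in the Delay

Give each state an independent Poisson clock of rate $1/\alpha$, defined on the whole time axis. From the starting time onward, a state is backed up whenever its clock rings. The successive states are then independent and uniform, and they are independent of the ringing times. An actor that moves at fixed clock times thus satisfies the independence requirement in (i).

Put
$$k=\min\{|A|,\lfloor e^{1/\alpha}\rfloor\}\ge2,\qquad\delta=\sqrt{\alpha\ln k}\le1.$$
If $k=|A|$, then $\delta\ge\sqrt{C_0}\,b$. Otherwise $k\ge e^{1/(2\alpha)}$ and $\delta\ge1/\sqrt2$. By choosing $C_0$ and $\gamma_0$ we may therefore make $b/\delta$, and hence $b$, smaller than any given absolute constant.

Let $S_1<S_2<\cdots$ be the ages of a clock's past rings at a fixed time. With $\omega_j=\alpha(1-\alpha)^{j-1}$, define
$$\Lambda=\sum_j\omega_jS_j,\qquad\Gamma=\sum_j\omega_je^{S_j/4}\ge1.$$

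**Lemma 5.2.1 (Clock Lemma)** *With maxima taken over $k$ independent clocks,*
$$E\max|\Lambda-1|\le5\delta,\qquad E\max\Gamma\le5.$$
*Also, for an absolute constant $q\in(0,10^{-4})$,*
$$\Pr\{\max\Lambda\ge1+\delta/32\ \text{ and }\ \max\Gamma\le5/q\}\ge3q.\tag{7}$$

*Proof.* Write $S_j=\alpha(U_1+\dots+U_j)$ with independent unit exponentials $U_i$. Then $\Lambda=\sum_j\omega_jU_j$, and $\sum_j\omega_j^2=\alpha/(2-\alpha)$. The function
$$\varphi(s)=\ln Ee^{s(\Lambda-1)}=\sum_j\big(-\ln(1-s\omega_j)-s\omega_j\big)$$
thus satisfies $\varphi(\pm s)\le\alpha s^2$ and $\varphi(s)\ge\alpha s^2/4$ for $0\le s\le1/(2\alpha)$. Jensen's inequality with $s=\delta/(2\alpha)$ gives
$$E\max|\Lambda-1|\le(\ln(2k)+\alpha s^2)/s\le5\delta.$$

Next, $\|e^{S_j/4}\|_{2/\alpha}=2^{\alpha j/2}$, so
$$\|\Gamma\|_{2/\alpha}\le\frac{\alpha2^{\alpha/2}}{1-e^{-\alpha}2^{\alpha/2}}\le3.$$
Hence $E\max\Gamma\le3k^{\alpha/2}\le5$.

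Finally, let $Y=e^{s(\Lambda-1)}$ with $s=\delta/(4\alpha)$. Then $EY\ge k^{1/64}$ and $EY^2\le k^{1/4}$. By the Paley-Zygmund inequality,
$$\Pr\{\Lambda\ge1+\delta/32\}\ge\Pr\{Y\ge k^{-1/128}EY\}\ge c_1/k,\qquad c_1=(1-2^{-1/128})^2.$$
Define $q$ by $4q=1-e^{-c_1}$. The first condition in (7) then has probability at least $4q$. By Markov's inequality, the second fails with probability at most $q$. □

### 5.3 The Environment and the Schedule

We fix parameters in the following order.

1. Put $\beta=(1-q)^{-1/3}$, $\lambda=1-1/\beta$, and $c_0=2/\lambda$. Then $\beta^3\le2$ and $\lambda\le1/4$.
2. Let $T$ be a large absolute constant, and then require $b/\delta$ to be small. Section 5.5 specifies how large and how small.
3. Put $t_1=12\ln H$ and $t_2=t_1+(\ln H)/\lambda$. Since $b$ is small, $H+s\le be^{s/4}$ for all $s\ge t_1$.
4. Choose an integer $W\ge t_1$ with $\beta^W\ge H^2$.
5. Choose positive integers $J,s_0$ and a number $\eta\in(0,b]$ with
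$$\gamma^JH+2H(He^{-bs_0}+\eta)\le b^3/k.\tag{8}$$
6. Choose an integer $K>\max\{W,Js_0\}$.

One further parameter, $N$, will tend to infinity.

The environment is a ring of $4K$ *stages*, indexed by integers modulo $4K$. Each stage contains $N$ *cells*. Each cell contains $k$ states called *relays* and one state called its *selector*. Thus $n=4K(k+1)N$.

- At a selector, action $j\le k$ pays 1 and moves to the $j$th relay of the same cell.
- At a relay of stage $i$, the action *go* pays 1 and moves to a uniformly random selector of stage $i-1$.
- At a relay, the action *stay* pays 0 and leaves the state unchanged.

Any remaining actions duplicate a rewarded action. Clearly $v^*=H$ everywhere, and a staying relay has return 0.

Call stages $jK+1,\dots,(j+1)K$ *segment* $j$. The process starts at time $-t_2$ with $v=v^*$. Initially the relays of segment $-1$ stay, all other relays go, and selectors use action 1. The actor makes two kinds of move.

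- At time $iT$, for each $i\ge1$, it *triggers* stage $i$ by applying $I_x$ to all states of that stage.
- At time $(j+2)KT$, for each $j\ge-1$, it *releases* segment $j$ by applying $I_x$ to all relays of that segment.

Every state is improved in each time interval of length $4KT+t_2$. Such an interval contains $n(4KT+t_2)/\alpha$ backups on average, so by Markov's inequality the lag is at most a constant multiple of $n$.

### 5.4 Averages Over Cells

The *selected relay* of a cell is the one to which its selector currently points. Let *link* $2i$ consist of the $N$ selected relays of stage $i$, and let link $2i+1$ consist of its $N$ selectors. Let $q_i$ be the fraction of selected relays in stage $i$ that stay. Let $m_i$ be the average value of the selectors in stage $i$.

Define
$$\psi(x)=L^v(x,\pi)-\gamma v(x)\in[-H,H],$$
and let $\Psi_\ell$ be the average of $\psi$ over link $\ell$. At a staying relay $\psi=0$. At every other state $\psi=1+\gamma P_\pi v-\gamma v$.

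By the *drift* of a quantity we mean its conditional expected rate of change due to backups. The drift of $v$ is $\psi-bv$. At a state other than a staying relay, the drift of $\psi$ is therefore
$$\gamma P_\pi(\psi-bv)-\gamma(\psi-bv)=b+\gamma P_\pi\psi-\psi.$$
Averaging gives
$$\begin{aligned}\text{drift of }m_i&=\Psi_{2i+1}-bm_i,\\ \text{drift of }\Psi_{2i}&=(1-q_i)(b+\gamma\Psi_{2i-1})-\Psi_{2i},\\ \text{drift of }\Psi_{2i+1}&=b+\gamma\Psi_{2i}-\Psi_{2i+1}.\end{aligned}\tag{9}$$

We also track the average excess over each link, and over all the relays of each stage. Each average over relays is split into the contributions of staying and going relays, and both parts are tracked. For every tracked quantity, the total change due to backups is the integral of its drift plus a martingale.

**Lemma 5.4.1 (Concentration Lemma)** *There is $c'>0$, independent of $N$, such that for large $N$ the following hold up to time $e^{c'N}$ with probability at least $1-e^{-c'N}$.*

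*i. Each of these martingales changes by at most $\eta$ over every interval of length at most $KT+t_2$.*

*ii. Whenever a stage is triggered, the relay clocks of at least $2qN$ of its cells satisfy the event in (7). Moreover, the average over its cells of*
$$\min\{H,\ \max|\Lambda-1|+\delta\max\Gamma\}$$
*is at most $11\delta$.*

*Proof.* A backup changes each tracked quantity by at most $H/N$, and backups occur at rate $n/\alpha$. If $M(t)$ is the increment of one of the martingales over an elapsed time $t$, then
$$\exp\big(sM(t)-s^2(H/N)^2(n/\alpha)t\big)$$
is a supermartingale for $|s|\le N/H$. Take $|s|$ to be a small multiple of $N$. The maximal inequality shows that $|M|$ exceeds $\eta/4$ within time $KT+t_2$ with probability exponentially small in $N$.

The variables in (ii) are bounded functions of the clocks alone and are independent across cells. By the Clock Lemma and Hoeffding's inequality, (ii) fails at a given trigger with exponentially small probability. A union bound over consecutive intervals and over triggers completes the proof. □

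From now on we assume (i) and (ii), and the argument is deterministic. Suppose a tracked quantity $Y$ has drift at most $F-\kappa Y$, with $\kappa>0$, on an interval $[s,t]$ as in (i), and that the actor does not change $Y$ there. Then

$$Y(t)\le e^{-\kappa(t-s)}Y(s)+\int_s^te^{-\kappa(t-r)}F(r)\,dr+\eta.\tag{10}$$

Indeed, integration by parts expresses the martingale term as a convex combination of the increments $M(t)-M(r)$. The same bound applies to $-Y$.

When a stage is triggered, call one of its cells *clean* if all its relays have used *go* throughout the preceding $t_1$ time units.

**Lemma 5.4.2 (Release Lemma)** *Whenever a stage is triggered, at most $b^2N$ of its cells are not clean.*

*Proof.* Consider the release of segment $j$. During the preceding $KT$ time units the actor makes no move in segments $j-1$ and $j$. By the Excess Lemma, the drift of $u$ is at most $\gamma P_\pi u-u$. The contribution $Y$ of staying relays to an average excess thus has drift at most $-bY$. Any other contribution $Y$ has drift at most $\gamma Y'-Y$, where $Y'$ is the average excess on the preceding link.

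Suppose that $Y'\le\bar Y$ from some time in this interval onward. By (10), from $s_0$ time units later the average excess on the next link is at most
$$\gamma\bar Y+2(He^{-bs_0}+\eta).$$
If that link consists of relays, the same bound holds for the average over all relays of its stage. Start with $\bar Y=H$ and apply this $J$ times, which is possible because $K>Js_0$. By (8), just before the release the average excess over the relays of each stage in segment $j$ is at most $b^3/k$.

If *stay* is greedy at a relay $y$, then $\gamma v(y)\ge1$ and $u(y)\ge bv(y)\ge b$. So at most $b^2N$ relays in each stage stay after the release. The next trigger of that stage comes more than $2KT\ge t_1$ time units later. A stage triggered before any release has used *go* since time $-t_2$, so all its cells are clean. □

We now define weights centered on stage $i$. The *window* of $i$ consists of stages $i-W,\dots,i+W$. For $0\le j\le W$, put
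$$h^i_{2(i-j)}=\beta^j,\qquad h^i_{2(i+j)}=\beta^{2j},$$
and give each selector link $\beta$ times the weight of the relay link in its stage. All weights are at least 1, and those in the two end stages are at least $H^2$. Where both are defined, $h^i_\ell\le2h^{i+1}_\ell$.

**Lemma 5.4.3 (Comparison Lemma)** *Suppose the actor is idle on an interval of length at most $KT+t_2$ beginning at time $s$, and that $q_j\ge q$ for $i-W\le j\le i$. If $D\ge0$ and $\Psi_\ell(s)\le Dh^i_\ell$ throughout the window, then on this interval*
$$\Psi_\ell(t)\le\big(De^{-\lambda(t-s)}+c_0b\big)h^i_\ell$$
*throughout the window. The same is true with $-\Psi$ in place of $\Psi$.*

*Proof.* For the first stage of the window the conclusion follows from $|\Psi_\ell|\le H$. We proceed by induction on $\ell$. The weights have been chosen so that $h^i_{\ell-1}$, multiplied by the coefficient of $\Psi_{\ell-1}$ in (9), is at most $h^i_\ell/\beta=(1-\lambda)h^i_\ell$. For relay links in stages up to $i$, this uses $1-q=\beta^{-3}$.

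Taking $s=0$ and applying (10),
$$\Psi_\ell(t)\le Dh^i_\ell\Big(e^{-t}+(1-\lambda)\int_0^te^{-(t-r)}e^{-\lambda r}dr\Big)+(1-\lambda)c_0bh^i_\ell+b+\eta.$$
The expression in parentheses equals $e^{-\lambda t}$, and $b+\eta\le2b\le\lambda c_0bh^i_\ell$. The proof for $-\Psi$ is identical. □

### 5.5 Proof of the Slow Convergence Theorem

We prove by induction on $i\ge0$ that the following hold just after time $iT$:

(a) $q_j\ge q$ for $i-W\le j\le i$;

(b) $-4c_0b\,h^i_\ell\le\Psi_\ell\le25\delta\,h^i_\ell$ throughout the window of $i$;

(c) $m_i\ge H/(2T)$.

Put $\zeta=\delta e^{-\lambda T}+b$. In this proof the constants in $O(\cdot)$ are absolute and do not depend on $T$. By taking $T$ large and then $b/\delta$ small, we can make $T\zeta/\delta$ smaller than any given absolute constant. We also require $e^{\lambda T}\ge4$ and that $bt_2$ be small.

*The base case.* Statement (a) holds for the initial policy. At time $-t_2$ each $\psi(x)$ is 0 or 1. The Comparison Lemma gives $\Psi_\ell\ge-c_0bh^0_\ell$ on $[-t_2,0]$, and also
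$$|\Psi_\ell|\le(c_0+1)bh^0_\ell\qquad\text{on }[-t_1,0].\tag{11}$$
This implies (b). By (9) and (10), $m_0(0)\ge He^{-bt_2}-O(bt_2)\ge H/2$, which implies (c).

Now assume (a), (b), and (c) for all indices up to $i$. Let $t=(i+1)T$ and $\theta=bm_i(t)\le1$.

*Step 1: $\theta$ is bounded below.* By (b) and the Comparison Lemma, $\Psi_{2i+1}\ge-O(b)$ on $[iT,t)$. Thus (9), (10), and (c) give
$$m_i(t)\ge e^{-bT}\frac H{2T}-O(bT)\ge\frac H{2T}-1,\qquad\text{so}\quad\theta\ge\frac1{4T}.\tag{12}$$

*Step 2: $m_i$ has recently fallen at a rate close to $\theta$.* Let $0<s\le t_1$. If $t-s\ge0$, choose $j$ with $jT<s\le(j+1)T$. Then $j\le W$. Apply the Comparison Lemma to statement (b) for index $i-j$. Since $\beta^{2j}\le e^{\lambda jT}\le e^{\lambda s}$,
$$|\Psi_{2i+1}(t-s)|\le\beta^{2j+1}\big(25\delta e^{-\lambda((j+1)T-s)}+c_0b\big)=O(\zeta e^{s/4}).$$
If $t-s<0$, the same final bound follows from (11), because then $i\le W$ and $\beta^{2i}\le e^{\lambda s}$.

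Integrating the drift of $m_i$,
$$m_i(t-s)-m_i(t)=\int_0^sbm_i(t-r)\,dr+O(\zeta e^{s/4}).$$
Since $bm_i\le1$, this first shows that $m_i(t-r)-m_i(t)=O(e^{r/4})$. Substituting that estimate into the integral gives
$$m_i(t-s)=m_i(t)+\theta s+O(\zeta e^{s/4}),\qquad0\le s\le t_1.\tag{13}$$

*Step 3: many cells of stage $i+1$ are caught.* For a relay $y$ of this stage, let
$$\psi^\circ(y)=1+\gamma m_i(t)-\gamma v(y).$$
This is the lookahead value of *go* minus that of *stay* at time $t$.

Suppose $y$ belongs to a clean cell. Then $v(y)$ is the sum of $\omega_j(1+\gamma m_i(t-S_j))$ over its rings with $S_j\le t_1$, plus the remaining weight times its value at time $t-t_1$. Apply (13) to the recent rings. For each older ring, replace the old value by $1+\gamma m_i(t)+\gamma\theta S_j$, which costs at most $\omega_j(H+S_j)\le b\,\omega_je^{S_j/4}$. We obtain
$$v(y)=1+\gamma m_i(t)+\gamma\theta\Lambda+O(\zeta\Gamma),$$
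and therefore
$$\psi^\circ(y)=\gamma^2\theta(1-\Lambda)+O(\zeta\Gamma).\tag{14}$$
We choose the parameters so that $\gamma^2\ge1/2$ and the error term in (14) is at most $q\delta\Gamma/(2000T)$ in absolute value.

By the Concentration and Release Lemmas, at least $(2q-b^2)N\ge qN$ cells are clean and satisfy the event in (7). By (12) and (14), each such cell contains a relay with
$$\psi^\circ\le-\frac{\delta}{256T}+\frac{\delta}{400T}<0.$$
At the trigger, the selector chooses a relay of greatest value, which is a relay of least $\psi^\circ$. That relay chooses *stay*. Hence $q_{i+1}\ge q$. Since $K>W$, any release at time $t$ lies outside the new window. This proves (a) for $i+1$.

*Step 4: the trigger disturbs the averages only slightly.* Just before $t$, the Comparison Lemma and $h^i_\ell\le2h^{i+1}_\ell$ give
$$-4c_0b\,h^{i+1}_\ell\le\Psi_\ell\le O(\zeta)\,h^{i+1}_\ell\le\delta h^{i+1}_\ell.\tag{15}$$
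For the one stage entering the window, (15) follows from $|\Psi_\ell|\le H$.

For a cell of stage $i+1$, let $\Omega$ be the largest $|\psi^\circ|$ among its relays. Always $\Omega\le H$. In a clean cell, (14) gives $\Omega\le\max|\Lambda-1|+\delta\max\Gamma$. The average of $\Omega$ over the stage is therefore at most $11\delta+Hb^2\le12\delta$.

After the trigger, the selected relay has $\psi=\max\{0,\psi^\circ\}\in[0,\Omega]$. The selector's $\psi$ changes by the difference between the $\psi^\circ$ of its old and new relays, which lies in $[0,2\Omega]$. So $\Psi_{2i+2}$ now lies in $[0,12\delta]$, and $\Psi_{2i+3}$ has risen by an amount in $[0,24\delta]$. No other link in the window changes. Together with (15), this proves (b) for $i+1$.

*Step 5: the value lost in Step 1 is restored.* If selector $z$ of stage $i+1$ points to relay $y$ just before $t$, then
$$\gamma\big(v(z)-m_i(t)\big)=2-\psi(z)-\psi^\circ(y).$$
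In a clean cell, $\psi^\circ(y)=\psi(y)$ at that moment. Averaging and using (15),
$$\gamma\big(m_{i+1}(t)-m_i(t)\big)\ge2-O(\zeta)-Hb^2\ge1.$$
With (12), this proves (c) for $i+1$ and completes the induction.

By (a), some relay uses *stay* at every time up to $e^{c'N}$, and its return is 0. Except with probability exponentially small in $N$, at least $e^{c'N}$ backups occur by that time. Since $n$ is a fixed multiple of $N$, the theorem follows. □

## 6 Summary and Discussion

For a critic that backs up uniformly random states, the largest step size that is safe against every actor is of order $(1-\gamma)^2/\ln|A|$ when $\gamma$ is near 1. Below this value no special initialization, safeguard, or separation of time scales is needed, and the step size need not shrink as states are added. On the other hand, no fixed positive step size is safe for all discount factors, even with two actions. Likewise, for a fixed discount factor near 1, no fixed step size is safe for all numbers of actions.

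The results have several limits. The constants in the two theorems are far apart, and we have not shown that the dependence on $\chi$ in (3) is necessary. The counterexample uses full backups and an actor with a periodic timetable. It therefore does not determine the largest safe step size for any one more restricted actor, such as the independently drawn operators of Corollary 4.3.2. Finally, although the critic in Theorem 4.2.1 may use samples, the actor must not lower expected lookahead values, and the distribution of states must not depend on the policy. Finding the corresponding threshold when the actor also works from samples is a natural next question.
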